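# Existence of Indecomposable Fuzzy Clusters: Thresholds for the Inner Simplex Indicator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weber and Galliat describe $s$ metastable conformations by a partition of unity consisting of $s$ linearly independent, indecomposable membership functions. Such a solution exists if $s=2$ or if their indicator $|\theta|$ vanishes.

The present paper determines how far this extends on finite state spaces. A solution exists whenever $|\theta|<1/(2s-3)$. For every $s\ge 3$ and suitable representative states it can fail to exist at $|\theta|=\varphi/(s-1-\varphi)$, where $\varphi=(\sqrt5-1)/2$. For $s\ge20$ it can fail at $|\theta|=1/(s-2)$ with the representatives chosen by the inner simplex algorithm. A refined indicator $\kappa$ has a sharp threshold. If $\kappa<1$, a solution exists and can be computed from rational data in polynomial time. For every fixed $\varepsilon>0$, with $s$ part of the input, deciding existence under the condition $\kappa\le1+\varepsilon$ is NP-complete. All negative results hold for reversible Markov chains with an arbitrarily well separated Perron cluster.

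**Keywords.** Perron cluster analysis, fuzzy sets, minChi indicator, Helly dimension, iterated rounding, NP-completeness.

## 1 Introduction

In [1], conformations are modelled by membership functions in the Perron eigenspace of a transition matrix. These functions are required to be indecomposable, so that no cluster is a mixture of others. Existence is proved there for two clusters, and for eigenvector data whose convex hull is a simplex. The deviation from a simplex is measured by an indicator $|\theta|$, later called minChi [2]. Whether a solution exists when $|\theta|$ is small but positive is left unanswered. The later method PCCA+ [3, 4] optimizes over partitions of unity without requiring indecomposability.

Geometrically, we ask whether some $d+1$ facets of a $d$-polytope bound a simplex, where $d=s-1$. Equivalently, Boltyanski's functional md, which equals the Helly dimension, should have the value $d$ [5]. The best sufficient condition that we can extract from this literature is that the Minkowski asymmetry exceeds $d-1$; see [6, 7] for the underlying results. The data lie between a simplex and a copy of it enlarged by the factor $1+s|\theta|$, so this route gives existence for $|\theta|<1/(s(s-2))$.

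We will show that the true threshold has order $1/s$ rather than $1/s^2$, and that the problem becomes NP-complete on the same scale. Hardness is known for other simplex fitting problems [8, 9] and for testing degeneracy of linear programs [10]. Here the facets are given only implicitly, and the hard instances approach a region in which every instance is solvable.

In section 2 we fix the cluster problem and refine the indicator. In section 3 we prove the existence theorem. In section 4 we realize arbitrary polytopes by reversible chains. Section 5 contains the hardness result, and section 6 gives explicit examples without a solution.

## 2 Membership functions

**Cluster problem.** Let $\Omega$ be finite. Let $I_T\subset\mathbb R^\Omega$ be a space of dimension $s\ge2$ containing the constant function $\mathbf 1$. In applications it is spanned by the $s$ leading eigenvectors of a stochastic matrix $T$. A *membership function* is an element of $I_T$ with values in $[0,1]$. It is *indecomposable* if any two membership functions that add up to it are linearly dependent.

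**Definition 2.1** ([1, Definition 3.4]). *An indecomposable solution is a basis $\xi_1,\dots,\xi_s$ of $I_T$ that consists of indecomposable membership functions and satisfies $\sum_i\xi_i=\mathbf 1$.*

Consider the pointed polyhedral cone
$$K:=\{f\in I_T:\ f\ge0\}.$$
Summands in $K$ of a membership function are again membership functions. Hence a nonzero membership function is indecomposable exactly if it lies on an extreme ray of $K$. A solution is thus a representation of $\mathbf 1$ as a *strictly positive* combination of $s$ linearly independent generators of extreme rays.

**Indicators.** States $x_1,\dots,x_s$ are called *representatives* if there are $\chi_1,\dots,\chi_s\in I_T$ with $\chi_i(x_j)=\delta_{ij}$. Then $\sum_i\chi_i=\mathbf 1$, and the points
$$y(x):=(\chi_1(x),\dots,\chi_s(x))$$
lie in the hyperplane $H:=\{y:\sum_i y_i=1\}$. The space $I_T$ consists of the affine functions of $y$. The extreme rays of $K$ correspond to the facets of $\operatorname{co}y(\Omega)$.

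The *inner simplex algorithm* [1, section 5] selects representatives from the eigenvector data. It starts with two points at maximal distance. Then it repeatedly adds a point farthest from the affine hull of those already chosen.

For any representatives put
$$\theta_i:=-\min_\Omega\chi_i\ge0,\qquad |\theta|:=\max_i\theta_i .$$
For the representatives chosen by the algorithm, $|\theta|$ is the indicator of [1].

**Definition 2.2 (Refined indicator).** *With $t_i:=\theta_i/(1+\theta_i)$ and $t:=\max_i t_i$, set*
$$\rho:=(s-1)t,\qquad \sigma:=\sum_i t_i-\min_i t_i,\qquad \kappa:=\rho+\sigma .$$

The number $\rho$ depends only on $s$ and $|\theta|$, and $\rho\le\kappa\le2\rho$.

## 3 Existence of indecomposable cluster solutions

**Theorem 3.1.** *If $\kappa<1$ for some representatives $x_1,\dots,x_s$, then there is an indecomposable solution with*
$$\xi_i(x_i)\ge1-\kappa,\qquad i=1,\dots,s .$$
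*Given these representatives and a rational basis of $I_T$, an indecomposable solution can be computed in polynomial time.*

Since $\kappa\le2\rho$, we obtain a criterion in terms of the original indicator.

**Corollary 3.2.** *If $|\theta|<1/(2s-3)$, that is, if $\rho<1/2$, then there is an indecomposable solution with $\xi_i(x_i)\ge1-2\rho$ for all $i$.*

We will split each nonnegative function $\chi_i+\theta_i\mathbf 1$ into extreme pieces and keep one piece for each $i$. The indicator controls only the average of the pieces, so a single piece may be large at other representatives. We first find weights for which suitable pieces are individually small, and then round.

**Rounding.** For $i=1,\dots,s$ let finitely many vectors $n^{ik}\in\mathbb R^s_{\ge0}$ be given. Put
$$W:=\Big\{w=(w_{ik})\ge0:\ \sum_k w_{ik}=1\text{ for all }i\Big\},\qquad \ell(w):=\sum_{i,k}w_{ik}n^{ik}.$$
A vertex of $W$ selects one vector for each $i$. The next lemma is a variant of the rounding arguments of Beck and Fiala [11] and Karp et al. [12].

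**Lemma 3.3.** *Let $w\in W$, $p\in\mathbb R^s_{>0}$ and $\gamma>0$. Assume that $p\cdot n^{ik}\le\gamma$ whenever $w_{ik}>0$. Then some vertex $w^*$ of $W$ satisfies*
$$\ell_j(w^*)\le B_j:=\ell_j(w)+\frac{s-1}{s}\,\frac{\gamma}{p_j},\qquad j=1,\dots,s .$$
*For rational data it can be found in polynomial time.*

**Proof:** We move a point $u\in W$, starting at $u=w$, so that its support shrinks. Let $W_u$ be the face of $W$ whose points have support contained in $\operatorname{supp}u$. Its dimension is
$$D=|\operatorname{supp}u|-s=\sum_{(i,k)\in\operatorname{supp}u}(1-u_{ik}).$$
Call $j$ *critical* if $\max_{W_u}\ell_j>B_j$. A noncritical index stays noncritical. We maintain $\ell_j(u)\le\ell_j(w)$ for all critical $j$.

For a critical $j$ this invariant gives
$$\frac{s-1}{s}\gamma<p_j\Big(\max_{W_u}\ell_j-\ell_j(u)\Big)\le\sum_{(i,k)\in\operatorname{supp}u}(1-u_{ik})\,p_jn^{ik}_j .$$
If there are $q\ge1$ critical indices, summation yields $D>q(s-1)/s\ge q-1$. Hence $D\ge q$ in all cases.

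If $D=0$, then $u$ is a vertex with no critical index, and we are done. Otherwise there is a nonzero direction $v$ parallel to $W_u$ with $\ell_j(v)\le0$ for all critical $j$. To find it, impose $\ell_j(v)=0$ for all critical indices but one, which gives at most $D-1$ equations, and then choose the sign of $v$. Move along $v$ until a further coordinate of $u$ vanishes. This preserves the invariant and lowers $D$.

Each $v$ can be taken as an integer vector of size polynomial in the input. A step multiplies the common denominator of $u$ by at most an entry of $v$, so all numbers keep polynomial size. $\square$

**Choice of weights.** We obtain $p$ from a logarithmic potential of the kind used in resource sharing [13].

**Lemma 3.4.** *Let $t>0$ and $\mu:=\rho/s$. Assume that for each $i$ some convex combination of the vectors $n^{ik}$ is componentwise at most $t_i(\mathbf 1-e_i)$. Then there are $w\in W$, a positive probability vector $p$ and a number $\Lambda\le\kappa$ such that*
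$$p\cdot n^{ik}\le t\ \text{ whenever }w_{ik}>0,\qquad \ell_j(w)+\frac{\mu}{p_j}=\Lambda\ \text{ for all }j. \tag{1}$$

**Proof:** Minimize
$$F(w,\Lambda):=\Lambda-\mu\sum_j\log\big(\Lambda-\ell_j(w)\big)$$
over $w\in W$ and $\Lambda>\max_j\ell_j(w)$. The minimum is attained, since $W$ is compact and $F\to\infty$ when $\Lambda\to\infty$ or $\Lambda-\max_j\ell_j(w)\to0$.

At a minimizer set $p_j:=\mu/(\Lambda-\ell_j(w))$. The equation $\partial F/\partial\Lambda=0$ says that $\sum_jp_j=1$. Moreover $\partial F/\partial w_{ik}=p\cdot n^{ik}$. Therefore $w_{ik}>0$ implies
$$p\cdot n^{ik}=\min_{k'}p\cdot n^{ik'}\le t_i(1-p_i).$$
This proves (1). Averaging the equations in (1) with the weights $p_j$ gives
$$\Lambda=p\cdot\ell(w)+s\mu\le\sum_it_i(1-p_i)+\rho\le\sigma+\rho. \qquad\square$$

**Proof of 3.1:** If $t=0$, then $K$ is generated by $\chi_1,\dots,\chi_s$, and these functions form a solution. Let $t>0$.

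- **Step 1: Splitting.** Write $\chi_i+\theta_i\mathbf 1=\sum_kg_{ik}$, with each $g_{ik}$ on an extreme ray of $K$. Discard the terms with $g_{ik}(x_i)=0$. For the others set $f_{ik}:=g_{ik}/g_{ik}(x_i)$ and
$$n^{ik}_i:=0,\qquad n^{ik}_j:=f_{ik}(x_j)\quad(j\ne i).$$
For each $i$ the weights $g_{ik}(x_i)/(1+\theta_i)$ sum to one. The corresponding combination of the $n^{ik}$ is at most $t_i(\mathbf 1-e_i)$, because the discarded terms are nonnegative.

- **Step 2: Selecting.** Apply Lemma 3.4, and then Lemma 3.3 with $\gamma=t$. Since $\mu=(s-1)t/s$, we obtain extreme functions $f_1,\dots,f_s$ with
$$\big(f_i(x_j)\big)_{i,j}=\mathrm{Id}+N,$$
where $N\ge0$ has all column sums at most $\kappa$.

- **Step 3: Scaling.** The matrix $\mathrm{Id}+N$ is invertible, so the $f_i$ form a basis of $I_T$. The map $c\mapsto\mathbf 1-N^{\mathsf T}c$ is a contraction in the maximum norm, and it sends $[0,1]^s$ into $[1-\kappa,1]^s$. Let $c$ be its fixed point. Then $\sum_ic_if_i$ equals $1$ at every representative, and hence everywhere. The functions $\xi_i:=c_if_i$ form the required solution.

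It remains to bound the running time. Step 1 is the constructive form of Carathéodory's theorem [14], and Step 3 is a linear system. In Step 2 it suffices to approximate the vector $p$ of Lemma 3.4. For positive probability vectors $p'$ consider the concave function
$$\Psi(p'):=\sum_i\min_k p'\cdot n^{ik}+\mu\sum_j\log p'_j\ \le\ p'\cdot\ell(w)+\mu\sum_j\log p'_j .$$
Equality holds at $p'=p$. By (1) the right side has gradient $\Lambda\mathbf 1$ at $p$, and its Hessian is at most $-\mu\,\mathrm{Id}$. Thus
$$\Psi(p')\le\Psi(p)-\tfrac\mu2\|p'-p\|^2 .$$
Also $p_j\ge\mu/\Lambda>\mu$.

Put $\delta:=(1-\kappa)/3$. By the ellipsoid method [14], we can maximize $\Psi$ over $\{p'\ge\mu\mathbf 1,\ \sum_jp'_j=1\}$ to accuracy $\mu^3\delta^2/2$ in polynomial time. This gives a rational $\tilde p$ with $|\tilde p_j-p_j|\le\delta p_j$ for all $j$.

Now find $\tilde w\in W$ satisfying the linear conditions
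$$\tilde w_{ik}=0\ \text{ if }\ \tilde p\cdot n^{ik}>(1+\delta)t,\qquad \ell_j(\tilde w)+\frac{(1+\delta)\mu}{\tilde p_j}\le1-\delta\ \text{ for all } j.$$
The point $w$ is feasible, since $\kappa(1+\delta)/(1-\delta)\le1-\delta$. Lemma 3.3, applied to $\tilde w$, $\tilde p$ and $\gamma=(1+\delta)t$, gives column sums at most $1-\delta$. Step 3 then yields a solution. $\square$

## 4 Reversible chains with a prescribed projection

One might hope that a well separated Perron cluster rules out unfavourable polytopes. The following construction shows that it rules out none if the number of states is unrestricted. Eigenvalues are listed in decreasing order, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 4.1.** *Let $V\subset H$ be finite and nonempty, and let $0<\eta<1/2$. There are an irreducible reversible stochastic matrix $T$ on a finite set $\Omega$ and a map $y:\Omega\to H$ with the following properties.*

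*(i) The set $y(\Omega)$ contains $V\cup\{e_1,\dots,e_s\}$ and lies in its convex hull.*

*(ii) We have $\lambda_s\ge1-\eta$ and $\lambda_{s+1}\le\eta$. The components of $y$ span the Perron eigenspace $I_T$.*

*(iii) Suppose that $\|v\|\le1/4$ for all $v\in V$. Then the inner simplex algorithm, applied to eigenvectors orthonormal for the stationary distribution, selects the states with $y=e_1,\dots,e_s$.*

*For fixed rational $\eta$ and rational $V$, the construction takes polynomial time.*

**Proof:** Set
$$b:=\eta^2/16,\quad r:=1-b,\quad a:=r-b/r,\quad \beta:=ab,\quad o:=\mathbf 1/s,\quad \nu:=|V|.$$
Take the least $L\ge1$ for which $q^v:=o+r^{L+1}(v-o)$ is a positive vector for all $v\in V$. The states are $s$ *cores* $j$ and *path states* $(v,k)$ with $v\in V$ and $0\le k\le L$. Put
$$y(j):=e_j,\qquad y(v,k):=o+r^k(v-o).$$
This gives (i).

*Paths.* From $(v,0)$ the chain moves to $(v,1)$ with probability $a$ and otherwise stays. From $(v,k)$ with $k\ge1$ it moves to $(v,k-1)$ with probability $b$ and forward with probability $r$. A forward move leads to $(v,k+1)$ if $k<L$, and to a core drawn from $q^v$ if $k=L$. Since $1-a+ar=r^2+b/r=1-\beta$, we have
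$$T(y-o)=(1-\beta)(y-o) \tag{2}$$
at all path states.

Define unnormalized weights $\pi$ on each path by detailed balance and $\pi(v,L)=1$. Since $b/r\le b/a\le1/2$, each path has total weight at most $2$.

*Cores.* Put $G:=400s\nu$ and $\pi(j):=(G-b\sum_vq_j^v)/\beta$. Define
$$\pi(j)T_{j,(v,L)}:=rq^v_j,\qquad \pi(j)T_{j,l}:=\frac Gs-\sum_vq^v_jq^v_l>0\quad(l\ne j).$$
For fixed $j$ these fluxes sum to at most $G+\nu<\pi(j)$. Put the remaining probability on $T_{j,j}$. Then $T$ is stochastic, irreducible and reversible with respect to $\pi$.

Using $r(e_j-y(v,L))=(e_j-q^v)-b(e_j-o)$, we find
$$\begin{aligned}\sum_x\pi(j)T_{j,x}\big(e_j-y(x)\big)&=G(e_j-o)-\sum_vq_j^v(e_j-q^v)+\sum_vq_j^v\big[(e_j-q^v)-b(e_j-o)\big]\\&=\beta\pi(j)(e_j-o).\end{aligned}$$
So (2) also holds at the cores.

*Spectrum.* By (2), the components of $y$ span the constants together with an $(s-1)$-dimensional space of eigenvectors for $1-\beta\ge1-\eta$. Symmetrize $T$ and delete the $s$ cores. The remaining matrix has tridiagonal blocks, with diagonal entries at most $3b$ and off-diagonal entries at most $\sqrt b$. Cauchy interlacing gives $\lambda_{s+1}\le3b+2\sqrt b\le\eta$. This proves (ii).

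*Inner simplex.* Under the hypothesis of (iii), all path points have norm at most $1/4$, because $o$ is the shortest vector in $H$. The Gram matrix $S:=\sum_x\pi(x)y(x)y(x)^{\mathsf T}$ therefore has its spectrum in $[(G-\nu)/\beta,\,(G+2\nu)/\beta]$. Distances in orthonormal eigenvector coordinates are proportional to those of the quadratic form $S^{-1}$. After rescaling, they lie between $1$ and $1.01$ times the Euclidean distances in $H$.

Two cores have Euclidean distance $\sqrt2$, while all other pairs have distance at most $5/4$. So the algorithm starts with two cores. Suppose it has selected $k\ge2$ cores. Every other core has distance at least $1$ from their affine hull. Every path point has distance at most $1/4+1/\sqrt k<0.96$ from their centroid. Hence the next choice is again a core, which proves (iii).

Finally, for fixed $\eta$ the length $L$ is polynomial in the encoding length of $V$, and so are the sizes of all entries. $\square$

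## 5 Complexity above the threshold

**Decision problem.** The input is a rational basis of $I_T$, with $s$ not fixed. The question is whether an indecomposable solution exists.

**Theorem 5.1.** *This problem is NP-complete. For all fixed rational $\varepsilon>0$ and $\eta\in(0,1/2)$, it remains so on instances with the following properties.*

- *$I_T$ is the Perron eigenspace of a given rational, irreducible, reversible stochastic matrix with $\lambda_s\ge1-\eta$ and $\lambda_{s+1}\le\eta$.*
- *The inner simplex algorithm, applied to orthonormal eigenvectors as in Lemma 4.1, yields $\kappa\le s|\theta|\le1+\varepsilon$.*

Thus the constant $1$ in Theorem 3.1 cannot be increased. The reduction uses the edge cover polyhedron, which was used for a different hardness result in [15]. It also uses *odd 2-factors*, that is, spanning unions of vertex-disjoint odd cycles. Their hardness is known [16], and we include a short argument.

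**Proof:** A certificate consists of $s$ extreme rays of $K$, each specified by $s-1$ independent tight constraints. It can be checked by linear algebra, so the problem is in NP.

- **Step 1: Odd 2-factors.** The Hamiltonian cycle problem is NP-complete for bipartite graphs [17]. Take such a graph with at least four vertices and fix a vertex $u_0$. Add a vertex $u_0'$ adjacent to $u_0$ and to all neighbours of $u_0$. Call the result $(U,E)$.

  Every odd cycle of $(U,E)$ uses the edge $u_0u_0'$. An odd 2-factor is therefore a single Hamiltonian cycle through this edge, and contracting the edge gives a Hamiltonian cycle of the original graph. Conversely, splitting $u_0$ in a Hamiltonian cycle of the original graph gives an odd 2-factor.

- **Step 2: The instance.** Let $D$ be a set of additional indices of size $\max\{19,\ 1+\lceil(|E|+2)/\varepsilon\rceil\}$. Index the coordinates by $\{0\}\cup E\cup D$, so that $s=1+|E|+|D|$. For $u\in U$ let $J_u$ consist of $D$ and the edges at $u$. Put
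$$v^u:=\frac{1}{|J_u|-1}\Big(-e_0+\sum_{j\in J_u}e_j\Big)\in H .$$
Then $\|v^u\|=\sqrt{|J_u|+1}/(|J_u|-1)\le\sqrt{20}/18<1/4$. Apply Lemma 4.1 to these points. The algorithm selects the cores, and only $\theta_0$ is nonzero. Consequently
$$\kappa=st\le s|\theta|\le\frac{s}{|D|-1}\le1+\varepsilon .$$

- **Step 3: Extreme rays.** Identify each function in $I_T$ with its values $(z_0,z)$ at the cores. Then
$$K=\Big\{(z_0,z)\ge0:\ \sum_{j\in J_u}z_j\ge z_0\text{ for all }u\in U\Big\}.$$
The extreme rays are generated by the $e_j$ with $j\ne0$ and by the vectors $(1,z)$, where $z$ is a vertex of
$$Q:=\Big\{z\ge0:\ \sum_{j\in J_u}z_j\ge1\text{ for all }u\in U\Big\}.$$
Every vertex satisfies $z\le\mathbf 1$, since a coordinate exceeding $1$ can be perturbed in both directions.

- **Step 4: Solutions.** We claim that a solution exists if and only if $Q$ has a vertex with all coordinates less than $1$. Such a vertex gives the solution
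$$\mathbf 1=(1,z)+\sum_{j\ne0}(1-z_j)e_j.$$
Conversely, let
$$\mathbf 1=\sum_kc_k(1,z^k)+\sum_{j\in J}d_je_j$$
be a solution, with all coefficients positive. Then $\sum_kc_k=1$. If some $j\ne0$ were missing from $J$, we would have $\sum_kc_kz_j^k=1$, and hence $z^k_j=1$ for all $k$. All members of the solution would then lie in the hyperplane $z_j=z_0$, although they form a basis. So $|J|=s-1$. Exactly one vertex $z$ occurs, and $z_j=1-d_j<1$ for all $j$.

- **Step 5: Vertices.** Let $z$ be a vertex of $Q$ with all coordinates less than $1$. Suppose $z_j>0$ for some $j\in D$. Then $z$ is a proper convex combination of the distinct points $e_j$ and $(z-z_je_j)/(1-z_j)$ of $Q$, which is impossible. Thus the support $F$ of $z$ lies in $E$.

  Every $u\in U$ meets at least two edges of $F$. The incidence vectors of these edges are linearly independent, since otherwise $z$ could be perturbed in both directions. Hence $|F|\le|U|$, so $F$ is a 2-factor, and independence excludes even cycles.

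  Conversely, let $F$ be an odd 2-factor. The vector equal to $1/2$ on $F$ and $0$ elsewhere lies in $Q$. It is the only solution of its tight constraints, so it is a vertex.

A solution therefore exists exactly if the original bipartite graph is Hamiltonian. $\square$

## 6 Examples

**Example 6.1 (Bipyramids).** Let $s\ge3$, $d:=s-1$ and $\varphi:=(\sqrt5-1)/2$. Choose $0<\alpha\le\varphi$ and put $\tau:=\alpha(1+\alpha)\le1$. Let $\Omega\subset\mathbb R^d$ consist of
$$0,\qquad e_1,\dots,e_d,\qquad z:=\frac{\mathbf 1}{d-\tau},\qquad u_j:=\frac{e_j+\alpha z}{1+\alpha}\quad(j=1,\dots,d).$$
Let $I_T$ be the space of affine functions, and take $0,u_1,\dots,u_d$ as representatives.

*Indicator.* We have $\sum_ju_j=(d-\alpha)z$. So $z$ has barycentric coordinate $1/(d-\alpha)$ at each $u_j$ and $-\alpha/(d-\alpha)$ at $0$. The point $e_j=(1+\alpha)u_j-\alpha z$ has coordinate $-\alpha/(d-\alpha)$ at each $u_k$ with $k\ne j$, and its other coordinates are positive. Therefore
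$$|\theta|=\frac{\alpha}{s-1-\alpha},\qquad \rho=\alpha .$$

*Solutions.* An affine function with values $f_0,\dots,f_d$ at $0,e_1,\dots,e_d$ belongs to $K$ exactly if these values are nonnegative and $\sum_{j\ge1}f_j\ge\tau f_0$. Write $X_j$ for the coordinate functions on $\mathbb R^d$. The extreme rays are then generated by
$$X_j\qquad\text{and}\qquad g_j:=1-\sum_kX_k+\tau X_j,\qquad j=1,\dots,d .$$
Evaluation at $0,e_1,\dots,e_d$ shows that every nonnegative representation of $\mathbf 1$ by these functions has the form
$$\mathbf 1=\sum_jc_jg_j+\sum_j(1-\tau c_j)X_j,\qquad \sum_jc_j=1 .$$
If two of the $c_j$ are positive, at least $s+1$ functions occur. The only candidates for a solution are thus
$$g_j,\qquad(1-\tau)X_j,\qquad X_k\ \ (k\ne j). \tag{3}$$
For $\alpha=\varphi$ we have $\tau=1$, so one of these functions vanishes. **No indecomposable solution exists.**

For $\alpha<\varphi$, every solution contains a function $(1-\tau)X_j$. Its values at the representatives are at most
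$$\frac{1-\tau}{1+\rho}\Big(1+\frac{\rho}{d-\tau}\Big)\le1-2\rho+\rho^2+\frac{\rho}{s-2}.$$
Hence the factor $2$ in the bound $1-2\rho$ of Corollary 3.2 cannot be replaced by a smaller constant valid for all $s$.

By Lemma 4.1, these polytopes and representatives occur for reversible chains with $\lambda_s\ge1-\eta$ and $\lambda_{s+1}\le\eta$. The points $u_j$ are not vertices of the polytope, so the next example treats the choice made by the inner simplex algorithm.

**Example 6.2 (One additional vertex).** Let $s\ge20$ and apply Lemma 4.1 to the single point
$$v=\frac{(-1,1,\dots,1)}{s-2},\qquad \|v\|=\frac{\sqrt s}{s-2}<\frac14 .$$
The convex hull of the data is affinely equivalent to the bipyramid of Example 6.1 with $\tau=1$. So there is no indecomposable solution, although the inner simplex algorithm reports
$$|\theta|=\frac1{s-2},\qquad \kappa=1+\frac1{s-1}.$$

**Threshold for the original indicator.** Let $\theta^*(s)$ be the infimum of $|\theta|$ over all $s$-dimensional problems without an indecomposable solution and all choices of representatives.

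**Theorem 6.3.** *For every $s\ge3$,*
$$\frac1{2s-3}\ \le\ \theta^*(s)\ \le\ \frac{\varphi}{s-1-\varphi}.$$
*For $s=3$ the upper bound is exact: $\theta^*(3)=1/\sqrt5$.*

**Proof:** The two bounds are Corollary 3.2 and Example 6.1.

Let $s=3$, and suppose the polygon $P=\operatorname{co}y(\Omega)$ admits no solution. Then no three of its edge normals positively span the plane. A minimal positively spanning set in the plane consists of three vectors or of two opposite pairs of directions [18]. So the normals contain two opposite pairs. Any further normal would form a positively spanning triple with two of these four. Hence $P$ is a parallelogram.

Let $u$ be one of its edge directions, so that $\sum_ku_k=0$. Choose $h\in\mathbb R^3$ orthogonal to the other edge direction, with $h\cdot u=1$. For $y,y'\in P$, the point $y+(h\cdot(y'-y))u$ also lies in $P$.

With cyclic indices put $m_k:=(h_{k+1}-h_{k+2})u_k$. Taking $y,y'$ to be $e_{k+1},e_{k+2}$ in both orders and reading off coordinate $k$ gives $|m_k|\le|\theta|$. Substituting $u_3=-u_1-u_2$, one checks that
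$$1=(h\cdot u)^2=m_1^2+m_2^2+m_3^2-2(m_1m_2+m_1m_3+m_2m_3).$$
The right side is convex in each $m_k$ separately. Its maximum on $[-|\theta|,|\theta|]^3$ is therefore attained at a corner, and it equals $5|\theta|^2$. Thus $|\theta|\ge1/\sqrt5=\varphi/(2-\varphi)$. $\square$

## 7 Conclusion

The existence results of [1] extend beyond simplices, within the following limits:

- The indicator guarantees an indecomposable solution on the scale $1/s$ and on no larger scale. No positive tolerance independent of $s$ suffices, however well the Perron cluster is separated.
- Among constants independent of $s$, the threshold $\kappa=1$ is sharp. Below it, a solution exists and is computable in polynomial time from rational data. With any fixed excess, deciding existence is NP-complete.
- In terms of $\rho=(s-1)|\theta|/(1+|\theta|)$ and for arbitrary representatives, the threshold lies between $1/2$ and $\varphi\approx0.618$. It equals $\varphi$ for three clusters. Its exact value for $s\ge4$ is not determined here.
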